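# Fast evaluating kernels on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a kernel fast evaluating if its expansions can be extended by one term, or evaluated at one point, in polylogarithmic time. Herbster found such kernels on the line. We show that, to high precision, the Green's functions of planar resistor networks are fast evaluating. First, for any connected planar graph with $n$ vertices and conductances in $[1,W]$, both operations take $O(\log^2(nW/\epsilon)\log^8 n)$ arithmetic steps, with additive error $\epsilon$ in each kernel value. The graph must be given in advance, and preprocessing takes expected polynomial time. Second, the effective resistances of such a network can be read, to inverse polynomial precision, from vertex labels of length polylogarithmic in $nW$. Finally, we learn additive models of these kernels online in polylogarithmic time per coordinate and trial, with essentially unchanged total and local loss bounds for realizable data.

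## Introduction

An online kernel learner maintains a hypothesis
$$f(x)=\sum_{i=1}^m\alpha_iK(x_i,x). \tag{1}$$
On each trial it evaluates $f$ once and may add a term. Herbster [13] showed that for certain kernels on an ordered set both operations take $O(\log m)$ steps. His method divides the domain into a left and a right side, and it reaches several coordinates only by adding one-coordinate kernels. Here we obtain a polylogarithmic cost for a large class of kernels whose domains have no such order.

Herbster's first example is $e^{-\sigma|p-q|}$. On a finite set of points this is the Green's function of a path of resistors with leaks to the ground. We replace the path by an arbitrary planar graph. For $n$ vertices and conductances in $[1,W]$, we construct vectors $\phi(x),\psi(x)$ with at most $d$ nonzero entries each, such that
$$|K(x,y)-\langle\phi(x),\psi(y)\rangle|\le\epsilon\quad\text{for all }x,y,\qquad d=O\big(\log^2(nW/\epsilon)\log^8n\big). \tag{2}$$
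No regularity of the degrees, the drawing or the conductances is assumed. In effect, every planar network has a fast multipole method.

The role of geometry is taken by a random spanning tree. If $K$ has large numerical rank between two sets, then many disjoint paths join them with non-negligible weight. We prove that two such families of paths can rarely cross each other, and that one such family can cross only a few branches of the random tree. Hence the interactions of large rank among disjoint subtrees form a graph almost as sparse as a planar one.

Part 1 proves (2), and Part 2 applies it to online learning. Our evaluation is approximate. We adopt the allowance of polynomial preprocessing from the open problem in [13] on the Gaussian kernel, but we do not settle that problem.

## 1 Fast kernel evaluation for planar networks

Laplacian kernels were applied to online learning over graphs in [15]. Their cost led to methods that replace the graph by a spanning tree [14], in particular a random one [3]. These methods change the kernel substantially. We use the tree only to organize the computation.

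For the kernel itself, nested dissection [17] gives exact vectors with $d=O(\sqrt n)$ on a planar graph. Random projection [20] applies to all graphs, but its dimension grows as $\epsilon^{-2}$. We know of no earlier bound below order $\sqrt n$ for arbitrary weighted planar graphs at arbitrary inverse polynomial precision.

A polylogarithmic dependence on $1/\epsilon$ is familiar when the domain has Euclidean geometry. Examples are the fast multipole method [11], hierarchical matrices [12], and approximation of the Gaussian by exponentials [16]. Bebendorf and Hackbusch [2] treat elliptic operators with rough coefficients, with rank bounds that grow polynomially in the contrast. Bebendorf [1] removes this dependence by measuring the error in norms adapted to the problem. Our error is entrywise, and the contrast $W$ enters only through its logarithm.

**Definition 1.** A *network* consists of a connected simple graph $G$ on a set $V$ of $n\ge2$ vertices, conductances $w(e)\in[1,W]$, and a nonnegative diagonal matrix $D$ with some entry at least 1. Its kernel is $K=(L+D)^{-1}$, where $L$ is the weighted Laplacian. The network is *planar* if $G$ is planar.

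Every vertex may thus leak to the ground. The definition includes the five-point discretization of a Dirichlet problem for $-\nabla\cdot(a\nabla u)$ with any coefficient $1\le a\le W$.

Given (2), we store $z=\sum_i\alpha_i\phi(x_i)$ in an array. Adding a term and computing $\langle z,\psi(x)\rangle$ each take $O(d)$ steps. The result is within $\epsilon\sum_i|\alpha_i|$ of (1).

### 1.1 Preliminaries

Logarithms are binary and $0<\epsilon<1$. Arithmetic on reals has unit cost. Planar graphs are drawn on the sphere, and disjoint paths have no common vertex. The weight $w(F)$ of an edge set is the product of its conductances. We use five known facts.

**Random spanning trees** [18, Chapters 2 and 4]. Choose a spanning tree of a connected graph $H$ with probability proportional to its weight. Let $\pi_H(F)$ be the probability that it contains the edge set $F$. By Kirchhoff's formula, $\pi_H(\{e_1,\dots,e_k\})$ is the product of the numbers $w(e_i)R_i$, where $R_i$ is the resistance across $e_i$ after $e_1,\dots,e_{i-1}$ are contracted. Rayleigh's monotonicity law then gives
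$$\pi_H(F\cup F')\le\pi_H(F)\pi_H(F'),\qquad \pi_H(F)\le\pi_{H'}(F). \tag{3}$$
Here $F,F'$ share no edge, and $H'$ is any connected subgraph of $H$ containing $F$. We write $\pi=\pi_G$ and identify a family of paths with its edge set. A tree has one path between any two vertices, so
$$\sum_P\pi(P)=n^2, \tag{4}$$
where $P$ ranges over the oriented paths of $G$, including single vertices.

**Minors of the kernel.** Form $G^+$ by joining each $v$ with $D_{vv}>0$ to a new ground vertex, with conductance $D_{vv}$. Then $K(x,x)$ is the resistance from $x$ to the ground, and $0\le K(x,y)\le K(x,x)\le n$. For disjoint $k$-tuples $X,Y$ of distinct vertices, the all minors matrix tree theorem [4] and Jacobi's identity give
$$\det K[X,Y]=\frac1Z\sum_F\operatorname{sgn}(F)\,w(F). \tag{5}$$
Here $Z$ is the total weight of the spanning trees of $G^+$. The sum is over spanning forests of $G^+$ with $k+1$ trees, one containing the ground and each of the others containing one vertex of $X$ and one of $Y$. The sign is that of the resulting matching from $X$ to $Y$.

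**Total positivity.** A matrix is totally nonnegative, or totally positive, if all its minors are nonnegative, or positive. Totally positive matrices are dense among totally nonnegative ones [22].

Each square totally positive matrix $M$ is the path matrix of an acyclic planar directed graph with positive edge weights. The sources lie in order on its left boundary and the sinks on its right, and $M_{ij}$ is the total weight of the paths from source $i$ to sink $j$. Call a minor *initial* if its rows are consecutive, its columns are consecutive, and it uses the first row or column. The graph can be chosen so that each initial minor is the weight of a single family of disjoint paths between the corresponding sources and sinks [9, Theorem 5 and the proof of Lemma 6].

**Small nonplanar subgraphs.** There are constants $c_0,c_1\ge1$ such that a graph with $v$ vertices and more than $c_0v$ edges has a nonplanar subgraph with at most $c_1\log v$ vertices and at most $c_1\log v$ edges. This is the theorem of [7] on small clique minors, applied to $K_5$.

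**The Hanani–Tutte theorem** [21]. In any drawing of a nonplanar graph, two edges without a common endpoint intersect. The drawing need not be in general position, since disjoint compact curves remain disjoint under a small perturbation.

### 1.2 Crossing paths

Total nonnegativity along the boundary of a planar network is classical [6, 8]. So is the use of path switching to compare products of minors [19]. We need a quantitative comparison that gains a constant factor at every crossing.

**Lemma 1.** *Let $M$ be a totally nonnegative $2k\times2k$ matrix with row sums $\rho_1,\dots,\rho_{2k}$. Let $B$ and $C$ be its upper right and lower left $k\times k$ blocks. Then*
$$\det B\,\det C\le4^{-k^2}\prod_{i=1}^{2k}\rho_i.$$

*Proof.* By continuity assume that $M$ is totally positive, and represent it as a path matrix. Both determinants are initial minors. Thus $\det B$ is the weight of disjoint paths $P_1,\dots,P_k$, and $\det C$ is the weight of disjoint paths $Q_1,\dots,Q_k$. By planarity each $P_i$ meets each $Q_j$. Let $v_{ij}$ be their last common vertex. These $k^2$ vertices are distinct, and $P_i$ and $Q_j$ leave $v_{ij}$ along different edges.

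Start a walker at each of the $2k$ sources, on the path that begins there. A walker follows its current path, except that at $v_{ij}$ it tosses a fair coin to choose between $P_i$ and $Q_j$.

By induction in topological order, the expected number of walkers that follow a given path along a given edge of it is 1. Indeed, an expected two walkers reach $v_{ij}$, and half of them leave on each path. Let $\omega_i$ be the weight of the route of walker $i$, and let $t_i$ be its number of tosses. It follows that
$$\sum_i\mathbb E\log\omega_i=\log(\det B\det C),\qquad\sum_i\mathbb E\,t_i=2k^2.$$

Different sequences of tosses give different routes, and a route with $t$ tosses has probability $2^{-t}$. Since $\rho_i$ is the total weight of all routes from source $i$, Jensen's inequality gives
$$\log\rho_i\ge\log\mathbb E[\omega_i2^{t_i}]\ge\mathbb E\log\omega_i+\mathbb E\,t_i.$$
Now sum over $i$. ∎

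Until Section 1.4 the network is planar and has maximum degree at most 3. We fix
$$\Lambda=\lceil\log(nW/\epsilon)\rceil,\quad\nu=\lceil c_1\log n\rceil,\quad q=24\nu^2,\quad s=12\Lambda q,\quad r=sq. \tag{6}$$
In particular $s^2=12\Lambda r$.

**Definition 2.** A *grid* is a pair of families $\mathcal P=(P_1,\dots,P_s)$ and $\mathcal Q=(Q_1,\dots,Q_s)$, each consisting of disjoint paths of $G$, arranged as follows. The paths $P_1,Q_1,P_s,Q_s$ are the four sides of a cycle, called the frame, which bounds a closed disk $\Delta$. The other $P_i$ run in order within $\Delta$ from $Q_1$ to $Q_s$. The other $Q_j$ run in order within $\Delta$ from $P_1$ to $P_s$.

The next lemma says that two independent random spanning trees almost never form a grid.

**Lemma 2.** $\displaystyle\sum_{\text{grids}}\pi(\mathcal P)\pi(\mathcal Q)\le2^{-s^2}$.

*Proof.* Put $k=s-2$. Fix the frame, the disk $\Delta$, and the endpoints of the $2k$ inner paths. These are $4k$ distinct vertices of the frame, so $4k\le n$. Label them so that the inner $P$-paths join $a_i$ to $b_i$, the inner $Q$-paths join $a'_j$ to $b'_j$, and the cyclic order is
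$$a'_k,\dots,a'_1,\ a_1,\dots,a_k,\ b'_1,\dots,b'_k,\ b_k,\dots,b_1.$$

The part $H$ of $G$ lying in $\Delta$ is connected. Join one of its vertices to the ground with conductance 1, and let $K_H$ be the resulting kernel. Let $M$ be the submatrix of $K_H$ with rows $(a'_k,\dots,a'_1,a_1,\dots,a_k)$ and columns $(b_1,\dots,b_k,b'_k,\dots,b'_1)$. Disjoint trees in a disk can match a set of these rows to a set of these columns only in order. All signs in (5) are therefore positive, and $M$ is totally nonnegative. Its row sums are at most $2kn\le n^2/2$, so Lemma 1 gives
$$\det K_H[a,b]\,\det K_H[a',b']\le4^{-k^2}(n^2/2)^{2k}.$$

Let $p$ be the probability that the $k$ paths from $a_i$ to $b_i$ in a random spanning tree of $H$ are disjoint. Equivalently, $p$ is the sum of $\pi_H$ over all disjoint families with these endpoints. From such a tree we can delete $k-1$ edges to separate the paths. Together with the isolated ground vertex, this leaves a forest counted by $\det K_H[a,b]$. The weight drops by a factor of at most $W^k$. Each forest arises from at most $(2n)^k$ trees, because $H$ has at most $2n$ edges. Hence $p\le(2nW)^k\det K_H[a,b]$. The corresponding probability $p'$ for $a',b'$ is bounded in the same way, and so
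$$pp'\le(n^3W)^{2k}4^{-k^2}.$$

By (3), $\pi(\mathcal P)\le\pi(P_1)\pi(P_s)\pi_H(P_2\cup\dots\cup P_{s-1})$, and likewise for $\mathcal Q$. Sum first over the inner paths, then over at most $n^{4k}$ choices of endpoints and two choices of disk, and last over the frame using (4). The total is at most
$$2n^8(n^5W)^{2k}4^{-k^2}\le2^{10\Lambda s-2(s-2)^2}\le2^{18\Lambda s-2s^2}\le2^{-s^2}.\qquad∎$$

Call a spanning tree $T$ of $G$ *good* if
$$\sum_{\text{grids with }\mathcal Q\subseteq T}\pi(\mathcal P)\le2^{-s^2/2}. \tag{7}$$
By Lemma 2 and Markov's inequality, a random spanning tree is good with probability at least $1-2^{-s^2/2}$. This property does not depend on $D$.

### 1.3 Interactions between subtrees

Two disjoint vertex sets $X,Y$ are *near* if $K[X,Y]$ has an $r\times r$ minor of absolute value at least $\epsilon^r$. A *bundle* from $X$ to $Y$ is a set of $r$ disjoint paths of $G$, each starting in $X$, ending in $Y$, and otherwise avoiding $X\cup Y$.

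**Lemma 3.** *If $X$ and $Y$ are near, then $\sum_\beta\pi(\beta)\ge2^{-\Lambda r}$, where $\beta$ ranges over the bundles from $X$ to $Y$.*

*Proof.* Apply (5) to the large minor. Each forest in the sum contains $r$ disjoint paths from $X$ to $Y$ that avoid the ground. Shortening them gives a bundle.

The edges of conductance at least 1 connect $G^+$. We can therefore add $r$ edges to the forest and obtain a spanning tree of no smaller weight. A spanning tree of $G^+$ has $n$ edges, so it arises from at most $n^r$ forests. Thus
$$\epsilon^r\le n^r\sum_\beta\pi_{G^+}(\beta)\le n^r\sum_\beta\pi(\beta),$$
where the last step is (3). Finally, $\epsilon/n\ge2^{-\Lambda}$. ∎

Now let $X,Y$ be disjoint subtrees of $G$, joined by a bundle. Contract each subtree to a point, called a pole. The surface is still a sphere, and the bundle becomes $r$ arcs between the poles, arranged cyclically. Divide them, by any fixed rule, into $q$ groups of $s$ consecutive arcs.

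The *strip* of a group consists of its arcs and the $s-1$ regions between them, without the poles. Its *sides* are its first and last arcs. The $q$ strips are disjoint. A connected subgraph disjoint from $X\cup Y$ *traverses* a strip if it contains a path within the strip from one side to the other.

**Lemma 4.** *(a) A connected subgraph disjoint from $X\cup Y$ meets at most two strips that it does not traverse.*

*(b) If $s$ disjoint connected subgraphs traverse one strip, there is a grid $(\mathcal P,\mathcal Q)$ in which $\mathcal P$ has one subpath from each path of the group, and $\mathcal Q$ has one path from each subgraph.*

*Proof.* (a) Suppose that a subgraph meets three strips and traverses none of them. Removing the poles and the interiors of these strips leaves three disjoint gaps. A path between two gaps would contain a traversal, so the subgraph avoids at least two gaps. It meets the strip between those two, and being connected, it lies inside that strip. It then misses the other strips, a contradiction.

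(b) Choose a minimal traversing path in each subgraph. These are disjoint crosscuts of the strip, so they can be numbered $Q_1,\dots,Q_s$ from $X$ towards $Y$. The paths $Q_1,Q_s$ and the parts of the two sides between them bound a disk $\Delta$. This disk avoids the poles and contains every $Q_j$. Each inner path of the group meets $Q_1$ and later $Q_s$. Take its portion ending at its first visit to $Q_s$ and starting at its last earlier visit to $Q_1$. That portion lies in $\Delta$, and these portions complete the grid. ∎

We can now prove the central estimate. The sampling step follows the method of Clarkson and Shor [5].

**Theorem 1.** *Let $T$ be a good spanning tree of a planar network of maximum degree at most 3. Among any $A$ disjoint subtrees of $T$, at most $6c_0sA$ pairs are near.*

*Proof.* Call the subtrees *cells*.

*Choosing bundles.* For each near pair of cells, independently choose a bundle with probability proportional to $\pi$. By Lemma 3, a bundle $\beta$ is chosen with probability at most $2^{\Lambda r}\pi(\beta)$.

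Say that $\beta$ *carries* $\mathcal P$ if the $s$ paths of $\mathcal P$ are subpaths of different paths of $\beta$. The remaining edges of $\beta$ then form at most $2r$ paths. Pad this list to length $2r$ with single vertices. The list and $\mathcal P$ determine $\beta$, so (3) and (4) give
$$\Pr[\beta\text{ carries }\mathcal P]\le2^{\Lambda r}n^{4r}\pi(\mathcal P)\le2^{5\Lambda r}\pi(\mathcal P).$$

By (7), a given near pair's bundle carries the family $\mathcal P$ of some grid with $\mathcal Q\subseteq T$ with probability at most $2^{5\Lambda r-s^2/2}=2^{-\Lambda r}$. By Lemma 2 and independence, the bundles of two given near pairs carry the two families of some grid with probability at most $2^{10\Lambda r-s^2}=2^{-2\Lambda r}$.

Since $n^22^{-\Lambda r}+n^42^{-2\Lambda r}<1$, we can fix the bundles so that none of these events occurs. By Lemma 4(b), every strip of every bundle is then traversed by

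(i) fewer than $s$ cells, and

(ii) fewer than $s$ paths of any one other bundle.

*Sampling cells.* Keep each cell independently with probability $p=1/(2s)$. A strip is *clear* if no kept cell traverses it. By (i), each strip is clear with probability at least $1/2$. By Markov's inequality, a bundle has at least $q/4$ clear strips with probability at least $1/3$. This event does not involve its two end cells.

Form a graph $\Gamma$ on the kept cells by joining each near pair whose bundle has at least $q/4$ clear strips. If there are $N$ near pairs, then $\Gamma$ has in expectation at least $Np^2/3$ edges, and $pA$ vertices. We show that $\Gamma$ always has at most $c_0$ times as many edges as vertices. This gives $N\le3c_0A/p=6c_0sA$.

*Drawing a subgraph.* Suppose otherwise. Then $\Gamma$ has a nonplanar subgraph $\Gamma_0$ with at most $\nu$ vertices and $\nu$ edges. For each edge $e$ of $\Gamma_0$, independently choose a uniformly random clear strip $S_e$ of its bundle, and a uniformly random path $P_e$ from the group of that strip. There are two kinds of failure.

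First, $S_e$ may meet a cell of $\Gamma_0$ other than the ends of $e$. Such a cell traverses no clear strip, so by Lemma 4(a) it meets at most two of them. This failure has probability at most $8\nu/q$ for each $e$.

Second, for edges $e,e'$ without a common end, $P_{e'}$ may avoid both end cells of $e$ and yet meet $S_e$. Given $P_{e'}$, Lemma 4(a) shows that it meets $S_e$ without traversing it with probability at most $8/q$. Given $S_e$, property (ii) shows that $P_{e'}$ traverses it with probability at most $s/(sq/4)=4/q$.

The total probability of failure is at most $8\nu^2/q+12\nu^2/q<1$. Fix a choice without failure. Then each $P_e$ avoids all cells of $\Gamma_0$ except its own ends. Consequently $P_e$ and $P_{e'}$ are disjoint whenever $e,e'$ have no common end.

Place each vertex of $\Gamma_0$ at a point of its cell. Draw each edge $e$ along $P_e$, extended inside its two end cells. Edges without a common end do not intersect in this drawing, which contradicts the Hanani–Tutte theorem. ∎

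### 1.4 Constructing the expansion

We first remove the restriction on degrees.

**Lemma 5.** *Any network with $h$ edges can be replaced by one with $2h$ vertices, maximum degree at most 3 and conductances in $[1,W']$, where $W'=\max(W,4h/\epsilon)$. On a set of representatives of the old vertices, the new kernel is within $\epsilon/2$ of the old one. Planarity is preserved.*

*Proof.* Replace a vertex of degree $j$ by a path of $j$ copies, joined with conductance $W'$. Give each copy one of the incident edges, in their cyclic order when the graph is planar. One copy represents the vertex and receives its entry of $D$. Let $K'$ be the new kernel.

For $b=e_x\pm e_y$, contracting the new edges shows that $b^\top Kb\le b^\top K'b$. Conversely, the old electrical flow for $b$ is acyclic and has total supply at most 2. It can thus be routed in the new network with at most 2 units on each new edge. Thomson's principle gives $b^\top K'b\le b^\top Kb+8h/W'$. By polarization, $|K'(x,y)-K(x,y)|\le2h/W'\le\epsilon/2$. ∎

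Call a rectangle $X\times Y$ *flat* if $K[X,Y]$ is entrywise within $\epsilon$ of a matrix of rank less than $r$. We test a pair of disjoint sets by Gaussian elimination, always pivoting on an entry of largest absolute value. The test succeeds if all remaining entries are at most $\epsilon$ in absolute value after fewer than $r$ steps. In that case the subtracted rank-one terms show that the rectangle is flat. If the test fails, the product of the first $r$ pivots is, up to sign, a minor exceeding $\epsilon^r$, so the sets are near.

The next lemma applies the usual block recursion for hierarchical matrices [12] to subtrees of $T$.

**Lemma 6.** *Given a good spanning tree of a planar network of maximum degree at most 3, one can partition $V\times V$ into flat rectangles in polynomial time, so that each row and each column meets $O(s\log^2n)$ of them.*

*Proof.* We first partition an arbitrary nonempty rectangle $X\times Y$ with a bound on the average row and column. Give vertex $v$ the mass
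$$\frac{\mathbf 1[v\in X]}{|X|}+\frac{\mathbf 1[v\in Y]}{|Y|}+\frac1n.$$
The total mass is 3.

We define partitions of $V$ into subtrees, again called cells. Level 0 has the single cell $V$. To pass from level $\ell$ to level $\ell+1$, consider each cell with at least two vertices and mass greater than $3\cdot2^{-\ell-1}$. It has a centroid, a vertex whose removal leaves at most three subtrees, each of at most half the mass. These subtrees and the centroid are its children. Every other cell is its own only child.

At level $\ell$, each cell with at least two vertices has mass at most $3\cdot2^{-\ell}$. Fewer than $2^{\ell+1}$ cells are split at that level, so by induction there are at most $6\cdot2^\ell$ cells. After $O(\log n)$ levels all cells are single vertices.

Declare $(V,V)$ *active*. For each active pair, examine its at most 16 pairs of children. A pair of equal children stays active unless the child is a single vertex. A pair of different children stays active if the elimination test fails. Every other pair is a flat rectangle, and we output its intersection with $X\times Y$. The outputs partition $X\times Y$.

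By Theorem 1 there are $O(s2^\ell)$ active pairs at level $\ell$. Their cells have at least two vertices, and hence mass at most $3\cdot2^{-\ell}$. The sides of the rectangles output from one level therefore have total mass $O(s)$. Thus, for some $t=O(s\log n)$, the average row of $X\times Y$ meets at most $t$ rectangles, and so does the average column.

At least half the rows meet at most $2t$ rectangles. Keep the partition on these rows, and start again with the remaining rows and the same $Y$. After at most $1+\log n$ rounds, every row meets at most $2t$ rectangles, and the average column meets at most $t(1+\log n)$.

Apply this row procedure to $V\times V$. Keep the columns that meet at most $2t(1+\log n)$ rectangles, which are at least half of them. Repeat the row procedure with the remaining columns. After at most $1+\log n$ repetitions, every row and column meets at most $2t(1+\log n)$ rectangles. ∎

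> **Preprocessing:**
> 1. Reduce the degrees by Lemma 5. In the remaining steps use precision $\epsilon/2$.
> 2. Compute the kernel and draw a random spanning tree.
> 3. Run the construction of Lemma 6. If its bound is exceeded, draw a new tree.
> 4. For each rank-one term $uv^\top$ of each rectangle $X\times Y$, create a coordinate. In it put $u_x$ into $\phi(x)$ for $x\in X$, and $v_y$ into $\psi(y)$ for $y\in Y$. Set $z=0$.
>
> **Adding the term $\alpha K(x,\cdot)$:** replace $z$ by $z+\alpha\phi(x)$.
>
> **Evaluation at $y$:** return $\langle z,\psi(y)\rangle$.

**Fig. 1.** Maintaining a kernel expansion on a planar network

**Theorem 2.** *Let $K$ be the kernel of a planar network with $n$ vertices and conductances in $[1,W]$, and let $0<\epsilon<1$. In expected time polynomial in $n$ and $\log(W/\epsilon)$, the preprocessing of Figure 1 produces vectors $\phi(x),\psi(x)$ with at most*
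$$d=O\big(\log^2(nW/\epsilon)\log^8n\big)$$
*nonzero entries each, such that $|K(x,y)-\langle\phi(x),\psi(y)\rangle|\le\epsilon$ for all $x,y$. Each subsequent addition or evaluation takes $O(d)$ steps in the worst case, and the structure stores $O(nd)$ numbers.*

*Proof.* A simple planar graph has fewer than $3n$ edges, so Lemma 5 changes $\log n$ and $\log(nW/\epsilon)$ by at most constant factors. The tree is good with probability at least $1/2$, so step 3 is executed at most twice in expectation.

Each pair $(x,y)$ lies in exactly one rectangle, and only the coordinates of that rectangle contribute to its inner product. The errors from Lemma 5 and from elimination add to at most $\epsilon$. Each rectangle has fewer than $r$ coordinates. By (6), $d=O(rs\log^2n)=O(\Lambda^2q^3\log^2n)$, which is the stated bound. ∎

**Corollary 1.** *The vertices of a planar network can be given labels of $\log^{O(1)}(nW/\epsilon)$ bits such that the labels of $x$ and $y$ alone determine $K(x,y)$ to additive error $\epsilon$. The same holds for effective resistance in $G$, with relative error $\epsilon$.*

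*Proof.* In each elimination step let $u$ be the pivot column divided by the pivot, and let $v$ be the pivot row. Then $|u_x|\le1$. A step at most doubles the largest entry, so $|v_y|\le6n2^r$. Use Theorem 2 with precision $\epsilon/2$. Rounding the nonzero entries to $O(r)$ bits adds at most $\epsilon/2$ to the error. A label lists these entries and their positions.

For resistances, let $D$ have a single nonzero entry, equal to 1. The resistance between distinct $x,y$ is $K(x,x)+K(y,y)-2K(x,y)$, and it is at least $1/(nW)$. Additive precision $\epsilon/(4nW)$ therefore suffices. ∎

Shortest paths behave differently. In unweighted planar graphs, distances with relative error $1/(3n)$ determine the exact distances, and these need labels of $\Omega(n^{1/3})$ bits [10].

Some hypothesis such as planarity is necessary. Take any connected unweighted graph on $k$ vertices, and put $D=k^3I$. Then $k^6K=k^3I-L+E$ with $\|E\|\le4/k$. For large $k$, kernel values with error $k^{-7}$ determine the graph. There are $2^{\Omega(k^2)}$ such graphs, so some need labels of $\Omega(k)$ bits. By Lemma 5, networks of degree at most 3 with polynomial conductances may need $\Omega(\sqrt n)$ bits at inverse polynomial precision.

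## 2 Online algorithms

### 2.1 Preliminaries

We use the projection algorithms of [13]. In classification the loss is the number of mistakes, and a function $u$ *fits* the example $(x,y)$ if $yu(x)\ge1$. In regression with tolerance $\tau$ the loss is $\max(0,|y-\hat y|-\tau)^2$, and $u$ fits the example if $|u(x)-y|\le\tau$.

The projection algorithm starts at zero and moves after each trial to the closest function that fits the latest example. The constrained version then also projects onto the ball of radius $\gamma$. Let $J$ be a reproducing kernel with $0<J(x,x)\le\rho^2$. Theorems 2–5 of [13] give the following bounds.

- The projection algorithm has total loss at most $\rho^2\|u\|_J^2$, for every $u$ that fits all examples.
- On any segment of trials, the constrained algorithm has loss at most $\rho^2(\gamma+\|u\|_J)^2$, for every $u$ that fits that segment and has $\|u\|_J\le\gamma$.

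A trial of either algorithm needs one evaluation, one diagonal value of $J$, at most one new term, and $O(1)$ further operations [13, Section 2.5].

### 2.2 Total and local loss bounds

Evaluation errors could accumulate over a long sequence. We avoid this by making the approximation a reproducing kernel in its own right.

**Lemma 7.** *With $\phi,\psi$ as in Theorem 2, put*
$$J(x,y)=\tfrac12\langle\phi(x),\psi(y)\rangle+\tfrac12\langle\psi(x),\phi(y)\rangle+n\epsilon\,\mathbf 1[x=y].$$
*Then $K\preceq J\preceq K+2n\epsilon I$. Expansions in $J$ can be extended and evaluated exactly in $O(d)$ steps.*

*Proof.* The matrix $J-K-n\epsilon I$ is symmetric with entries at most $\epsilon$ in absolute value, so its spectral norm is at most $n\epsilon$. Also, $J(x,y)$ is an inner product of two vectors with at most $2d+1$ nonzero entries each. ∎

Now let a pattern be $x=(x_1,\dots,x_c)$, where $x_j$ is a vertex of a planar network with kernel $K_j=(L_j+D_j)^{-1}$. Each coordinate can thus represent a location on a map or a pair of interacting discretized variables. For an additive model $u(x)=\sum_ju_j(x_j)$ put
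$$\mathcal E(u)=\sum_{j=1}^cu_j^\top(L_j+D_j)u_j,\qquad R^2=\sum_{j=1}^c\max_vK_j(v,v).$$

**Theorem 3.** *Suppose that $c$ planar networks are given in advance, each with at most $n$ vertices and conductances in $[1,W]$, and let $0<\eta<1$. After expected polynomial preprocessing, both projection algorithms can be run, for classification or regression, in $O(c\log^2(cnW/\eta)\log^8n)$ steps per trial, with the following guarantees.*

1. *The total loss of the projection algorithm is at most $(R^2+\eta)\mathcal E(u)$, for every additive $u$ that fits all examples.*
2. *The loss of the constrained algorithm on any segment is at most $(R^2+\eta)(\gamma+\sqrt{\mathcal E(u)})^2$, for every additive $u$ that fits that segment and has $\mathcal E(u)\le\gamma^2$.*

*Proof.* Apply Lemma 7 to each network with $\epsilon=\eta/(2cn)$, and run the algorithms with $J(x,x')=\sum_jJ_j(x_j,x'_j)$. Then $0<J(x,x)\le R^2+\eta$. Since $J_j\succeq K_j$,
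$$\|u\|_J^2\le\sum_ju_j^\top J_j^{-1}u_j\le\sum_ju_j^\top K_j^{-1}u_j=\mathcal E(u).$$
The bounds of Section 2.1 now apply. ∎

### 2.3 Computational issues

Randomness affects only the duration of preprocessing and the particular vectors produced. Their accuracy and sparsity are checked before the first trial, so Theorem 3 holds even if the examples are chosen with knowledge of the data structure. The number of stored values does not grow with the number of trials.

The constants and logarithmic exponents have not been optimized, and we make no claim of practical speed. Our preprocessing also computes the whole kernel matrix. Whether the expansion (2) can be constructed in nearly linear time is left open.
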